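\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\init}{\ket{\psi_{\rm init}}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{The Optimal Amount of Quantum Data\\ for Learning to Generate Ground States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that turns nuclear coordinates into the angles of a variational circuit can be trained on copies of molecular ground states. Ceroni et al., who introduced this model, derived a lower bound on the number of copies from the quantum Cram\'er--Rao inequality. That bound needs a strongly convex loss and a restricted estimator, and it weakens as the model grows. We determine the number of copies up to a constant factor. Take a ReLU network with $M_P$ parameters, width $w$ and depth $L$, driving any nontrivial circuit. Under mild conditions on these sizes and on the distribution of geometries, average infidelity $\epsilon$ with confidence $1-\delta$ costs $\Theta((M_PL\log w+\log(1/\delta))/\epsilon)$ copies. The lower bound holds for every learner, and it exceeds the Fisher information limit by a factor $L\log w$. The upper bound comes from a general theorem: every class of pure-state-valued functions of pseudo-dimension $d$ can be learned from $O((d+\log(1/\delta))/\epsilon)$ copies, measured adaptively one at a time. Nonadaptive single-copy measurements cannot reach this rate. We also strengthen the Fisher information bound for every differentiable model, and replace the bound $\widetilde\Omega(g_{\min}^{-1/2})$ for learning across the Grover avoided crossing by the tight value $\Theta(g_{\min}^{-2})$.
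\end{abstract}

\section{Introduction}

To follow a chemical reaction on a quantum computer, one needs the electronic ground state at many nuclear geometries, and each preparation is expensive. Ceroni, Stetina, Kieferov\'a, Ortiz Marrero, Arrazola and Wiebe~\cite{ceroni} proposed to learn the whole family of states at once. In their model a classical network with $M_P$ parameters reads a geometry and returns the $N_P$ angles of a circuit. The network is fitted to copies of the ground states at $N$ geometries. Measurement consumes these copies, so their total number $M$ is the basic cost of training.

The main theorem of Ref.~\cite{ceroni} (Theorem~6 there) bounds this cost from below. Apart from factors that involve the circuit generators and derivatives of the network and the loss, it says that average infidelity $\epsilon$ with confidence $1-\delta$ requires
\[
M\gtrsim \frac{1}{N_P^{7/2}\,N\,(\epsilon+\delta)} .
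\]
It assumes that the estimator is supported in a region where the loss is strongly convex, and that its mean is a local minimum depending differentiably on the true parameters. No matching upper bound is given. Strong convexity around a minimum always fails for a ReLU network, because a hidden unit can be rescaled without changing the output.

Here we remove these assumptions and find the correct order. For a fully connected ReLU network of width $w$ and depth $L$, in the range of parameters given in Corollary~\ref{cor:main},
\begin{equation}\label{eq:main}
M=\Theta\!\left(\frac{M_P\,L\log w+\log(1/\delta)}{\epsilon}\right).
\end{equation}
This is a finite-sample statement, and its constants do not depend on the number of qubits. The lower bound allows bias, joint measurements and an adaptive choice of geometries.

Two lines of earlier work come closest. The first is quantum estimation theory. For regular models the attainable local precision is known~\cite{matsumoto,ych,ggg}, and Kwon, Lie and Jiang~\cite{klj} recently gave $(\epsilon,\delta)$ bounds for maximum likelihood estimation in terms of the inverse Fisher matrix. When copies are shared equally among the geometries, Fisher information predicts a cost of at most $O(M_P/\epsilon)$ at constant confidence. Equation~\eqref{eq:main} shows that the true cost is larger by an unbounded factor.

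The second line concerns learning maps from classical inputs to quantum states. Chung and Lin~\cite{chunglin} learn a finite class $\cF$ with pure outputs to average trace distance $\epsilon_{\rm tr}$ from $O((\log|\cF|+\log(1/\delta))/\epsilon_{\rm tr}^2)$ samples, and leave open an analogue of the VC dimension. Caro~\cite{caro} obtains VC bounds when there are two possible output states. Fanizza, Quek and Rosati~\cite{fqr} treat infinite classes through covering numbers. For a single state of bounded gate complexity, Zhao et al.~\cite{zhao} find the sample complexity up to logarithms. Covering a class of dimension $d$ generally costs $d\log(1/\epsilon)$, which would not match our lower bound.

Our main technical result, Theorem~\ref{thm:general}, removes this logarithm for every class of pure-state-valued functions. Its form is that of the optimal PAC bound for noiseless Boolean labels~\cite{hanneke}, although our labels are continuous and cannot be read from one copy. The idea is to test fresh copies against the current hypothesis. The rejections show at which geometries the hypothesis is wrong, and by how much. Once this is known, only $e^{O(d)}$ essentially different corrections remain. Unlike Refs.~\cite{chunglin,caro,fqr,hanneke}, we take the input distribution to be known, as it is in Ref.~\cite{ceroni}.

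Section~\ref{sec:model} describes the model and the learners. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, derives Eq.~\eqref{eq:main}, and shows that fixed single-copy measurements lose a logarithm. Section~\ref{sec:end} lists what remains open.

\section{The Generative Model and Its Training Data}\label{sec:model}

Geometries are points $R\in\mathbb{R}^p$, weighted by a known probability measure $\mu$. A \emph{state map} is a measurable function $f$ that assigns to each $R$ a pure state on a fixed number of qubits, written as a rank-one projector $f(R)$. The unknown ground states form the \emph{target} map $f_0$. We put
\[
\ell_R(f,h)=1-\Tr[f(R)h(R)],\qquad C(f,h)=\int \ell_R(f,h)\,d\mu(R).
\]
If $\mu$ is uniform on $R_1,\dots,R_N$, then $C(\cdot,f_0)$ is the cost function of Ref.~\cite{ceroni}. A continuous $\mu$ measures the error over a whole potential energy surface.

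For Hermitian matrices let $\langle A,A'\rangle=\frac12\Tr(AA')$ and $|A|^2=\langle A,A\rangle$. For matrix-valued functions let $\langle a,a'\rangle_\mu=\int\langle a(R),a'(R)\rangle\, d\mu$, with norm $\|\cdot\|$. Then
\[
\ell_R(f,h)=|f(R)-h(R)|^2,\qquad C(f,h)=\|f-h\|^2 ,
\]
so $\sqrt C$ obeys the triangle inequality.

A \emph{learner} with $M$ copies makes $M$ requests. At step $t$ it names a geometry $R_t$ and receives one copy of $f_0(R_t)$. Between requests it may apply any quantum operation to everything it holds, and $R_t$ may depend on earlier outcomes. The copies are its only source of information about $f_0$. At the end it describes a state map $\hat f$. It is \emph{$(\epsilon,\delta)$-correct} on a set of targets if, for each of them, $C(\hat f,f_0)\le\epsilon$ with probability at least $1-\delta$. The estimators of Ref.~\cite{ceroni} are the case in which the number $m_i$ of copies at each $R_i$ is fixed in advance.

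The generative model $f_\gamma(R)$ is the projector onto
\[
U(\nu(R;\gamma))\init,\qquad U(\theta)=\prod_{j=1}^{N_P}e^{-i\theta_jH_j},
\]
where the $H_j$ are Hermitian and $\nu$ is a network with parameters $\gamma\in\mathbb{R}^{M_P}$. For the tight bounds we specify the network. Let $y(R;\gamma)\in\mathbb{R}^{N_P}$ be computed by $L\ge1$ fully connected hidden layers of $w\ge2$ units with activation $x_+=\max(x,0)$, followed by an affine layer. Thus
\[
M_P=w(p+1)+(L-1)w(w+1)+N_P(w+1).
\]
We consider two ways of keeping the angles bounded.
\begin{itemize}
\item \emph{Linear output.} Here $\nu=y$, and $\gamma$ is admissible if $|y_j|\le B$ for all $j$ on the support of $\mu$. The $H_j$ are arbitrary, and we set $\Lambda=B\sum_j\|H_j\|_{\rm op}$.
\item \emph{Arctangent output.} Here $\nu_j=\arctan y_j$ and every $\gamma$ is admissible. We assume $H_j^2=I$, as for Pauli generators.
\end{itemize}
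Write $M^*(\epsilon,\delta)$ for the least number of copies with which some learner is $(\epsilon,\delta)$-correct on all admissible $f_\gamma$. Logarithms are natural, and implied constants are absolute unless we say otherwise.

\section{Training Sample Complexity}\label{sec:upper}

We measure the size of a model by the expectation values it can produce. Related notions for circuits were studied by Caro and Datta~\cite{carodatta}.

\begin{definition}[Pseudo-Dimension]
The pseudo-dimension of a class $\cF$ of state maps is the VC dimension of the family of sets
\[
\{(R,A):\ A \text{ Hermitian},\ \Tr[Af(R)]>0\},\qquad f\in\cF .
\]
\end{definition}

This is the usual pseudo-dimension of the functions $(R,A)\mapsto\Tr[Af(R)]$, since a threshold can be absorbed into $A$. Taking preimages of these sets under a fixed map $z\mapsto(R(z),A(z))$ cannot increase the VC dimension.

\begin{theorem}[Learning Pure-State Maps]\label{thm:general}
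There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\cF$ have pseudo-dimension at most $d$, where $d\ge1$. Let $\mu$ be arbitrary and let $\epsilon,\delta\in(0,1)$. There is a learner with
\[
M\in O\!\left(\frac{d+\log(1/\delta)}{\epsilon}\right)
\]
copies that is $(\epsilon,\delta)$-correct on every target $f_0$ with $\inf_{f\in\cF}C(f,f_0)<c_0\epsilon$. It draws its geometries independently from $\mu$, measures each copy separately, and outputs a member of $\cF$.
\end{theorem}

In particular, the model need not represent the ground states exactly. The proof uses four known facts.
\begin{enumerate}
\item[(F1)] \emph{VC inequality}~\cite[Chs.~2--4]{dl}. Take $k$ independent points with law $P$ and a countable family of VC dimension at most $d$. With probability at least $1-\delta$, every set $S$ of the family contains $kP(S)\pm O(\sqrt{k(d+\log(1/\delta))})$ of the points.
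\item[(F2)] \emph{Packing bound}~\cite{haussler}. Suppose the sets of a family of VC dimension at most $d$ have pairwise symmetric differences of probability at least $\alpha$. Then there are at most $e(d+1)(2e/\alpha)^d$ of them.
\item[(F3)] \emph{Classical shadows}~\cite{hkp}. A random Clifford measurement of one copy of $\rho$ yields a Hermitian matrix $Y$ with $\E Y=\rho$ and $\operatorname{Var}\Tr(AY)\le3\Tr A^2$ for all Hermitian $A$.
\item[(F4)] \emph{Median of means}~\cite{lm}. The mean of a variable of variance $O(1)$ can be estimated to within $t\le1$, with probability $1-\delta$, from $O(t^{-2}\log(2/\delta))$ independent samples.
\end{enumerate}

\subsection{Halving the Error}

Set $\tau=1/28$ and $\eta=\tau^2/16$. We may replace $\cF$ by a countable subclass that is dense for $\|\cdot\|$. This preserves the hypotheses of the theorem, and it makes all choices below measurable if we always take the first eligible element.

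\begin{lemma}\label{lem:halve}
Suppose we know $g\in\cF$ and $\Delta\in(0,1]$ with $\|g-f_0\|\le\Delta$. Suppose also that some unknown $f_1\in\cF$ has $\|f_1-f_0\|\le\eta\Delta$. Then $O((d+\log(1/\delta))/\Delta^2)$ copies suffice to find $g'\in\cF$ such that $\|g'-f_0\|\le\Delta/2$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $\lambda=d+\log(1/\delta)$. For a state map $f$, define its error profile $q_f(R)=|f(R)-g(R)|^2$. Abbreviate $q_0=q_{f_0}$ and $q_1=q_{f_1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:q01}
\int|q_1-q_0|\,d\mu\le\|f_1-f_0\|\,\big(\|f_1-g\|+\|f_0-g\|\big)\le3\eta\Delta^2 .
\end{equation}

\emph{Step 1: locating the error.}
Draw $m=\lceil c_1\lambda/\Delta^2\rceil$ geometries $R_t$ from $\mu$, where $c_1$ is a large constant. Measure each copy with $\{g(R_t),I-g(R_t)\}$. Let $Z_t=1$ for the second outcome, which we call a rejection, and $Z_t=0$ otherwise. Then $\Pr(Z_t=1\mid R_t)=q_0(R_t)$. For $f,h\in\cF$ define
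\[
s_{fh}=\operatorname{sign}(q_f-q_h),\qquad
T(f,h)=\frac1m\sum_tZ_t\,s_{fh}(R_t)-\int s_{fh}\,\frac{q_f+q_h}{2}\,d\mu .
\]
The learner can evaluate $T$, and $T(f,h)=-T(h,f)$. These are the tests used in minimum-distance density estimation~\cite{yatracos,dl}. As in Baraud~\cite{baraud}, only the tests that involve one fixed good candidate need to be accurate.

With $A(R)=g(R)-\Tr[g(R)f_1(R)]\,I$ we have $q_1(R)-q_h(R)=\Tr[A(R)h(R)]$. So the two families $\{q_1>q_h\}$ and $\{q_1<q_h\}$, indexed by $h\in\cF$, each have VC dimension at most $d$. The number $k$ of rejections is binomial with mean $m\bar q$, where $\bar q=\int q_0\,d\mu\le\Delta^2$. Given $k$, the rejected geometries are independent with law $q_0\mu/\bar q$. (If $\bar q=0$, Eq.~\eqref{eq:unif} below is trivial.)

By Bernstein's inequality and (F1), the following hold together with probability at least $1-\delta/2$. First, $|k-m\bar q|=O(\sqrt{m\Delta^2\lambda})$ and $k\le2m\Delta^2$. Second, every set $S$ in the two families contains $(k/\bar q)\int_Sq_0\,d\mu\pm O(\sqrt{k\lambda})$ rejections. Hence $S$ contains $m\int_Sq_0\,d\mu\pm O(m\Delta^2/\sqrt{c_1})$ rejections. For $c_1$ large enough this gives
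\begin{equation}\label{eq:unif}
\Big|\frac1m\sum_tZ_t\,s_{f_1h}(R_t)-\int s_{f_1h}\,q_0\,d\mu\Big|\le\eta\Delta^2\qquad\text{for all }h\in\cF .
\end{equation}
Assume this event and put $\xi=4\eta\Delta^2$. Equations~\eqref{eq:q01} and~\eqref{eq:unif} imply
\begin{equation}\label{eq:T}
T(f_1,h)\ge\tfrac12\int|q_1-q_h|\,d\mu-\xi\qquad\text{for all }h\in\cF .
\end{equation}

The learner picks an $h\in\cF$ with $T(h,f)\ge-\xi$ for all $f\in\cF$, and returns $g$ if there is none. By Eq.~\eqref{eq:T}, $f_1$ is eligible. The chosen $h$ has $T(f_1,h)=-T(h,f_1)\le\xi$, so Eq.~\eqref{eq:T} also gives $\int|q_1-q_h|\,d\mu\le4\xi=\tau^2\Delta^2$. Let $v=\sqrt{q_h}$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
\begin{equation}\label{eq:env}
\|\sqrt{q_1}-v\|_{L^2(\mu)}\le\tau\Delta,\qquad \|v\|_{L^2(\mu)}\le(1+\eta+\tau)\Delta\le2\Delta .
\end{equation}

\emph{Step 2: listing the possible corrections.}
This step uses no copies. Let
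\[
\cF'=\{f\in\cF:\ \|\sqrt{q_f}-v\|_{L^2(\mu)}\le\tau\Delta\}.
\]
It contains $h$, and by Eq.~\eqref{eq:env} it contains $f_1$. Define the direction $u_f(R)=(f(R)-g(R))/|f(R)-g(R)|$, with $u_f(R)=0$ where $f(R)=g(R)$. Pointwise, $|f-g-vu_f|\le|\sqrt{q_f}-v|$. Therefore
\begin{equation}\label{eq:dir}
\|f-f'\|\le2\tau\Delta+\|v\,(u_f-u_{f'})\|\qquad\text{for }f,f'\in\cF'.
\end{equation}

We construct a small $3\tau\Delta$-net $\cN\subseteq\cF'$. If $v=0$ almost everywhere, one element suffices. Otherwise let $P$ be the law of $(R,G)$, where $R$ has density proportional to $v^2$ with respect to $\mu$, and $G$ is an independent standard Gaussian vector in the Euclidean space of Hermitian matrices. Consider the sets
\[
S_f=\{(R,G):\langle G,u_f(R)\rangle>0\},\qquad f\in\cF'.
\]
They have VC dimension at most $d$, as the choice $A=G-\Tr[Gg(R)]\,I$ shows.

A random hyperplane separates two unit vectors at angle $\vartheta$ with probability $\vartheta/\pi$~\cite{gw}, and their squared distance is at most $2\vartheta$. If exactly one of the two vectors is zero, the two events differ with probability $1/2$ and the squared distance is $1$. In all cases the squared distance is at most $2\pi$ times the probability. Integrating against $v^2\,d\mu$ and using Eq.~\eqref{eq:env},
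\begin{equation}\label{eq:round}
\|v\,(u_f-u_{f'})\|^2\le8\pi\Delta^2\,P(S_f\triangle S_{f'}).
\end{equation}
Let $\cN$ be a maximal subset of $\cF'$ with $P(S_f\triangle S_{f'})\ge\tau^2/(8\pi)$ for distinct members. By (F2), $\log|\cN|=O(d)$, whatever the outcome of Step~1. By maximality and Eqs.~\eqref{eq:dir} and~\eqref{eq:round}, $\cN$ is a $3\tau\Delta$-net of $\cF'$. So some $f_2\in\cN$ satisfies $\|f_2-f_0\|\le(3\tau+\eta)\Delta\le4\tau\Delta$.

\emph{Step 3: choosing a correction.}
Let $\mathcal{A}$ be the set of functions $(f-f')/\|f-f'\|$ with $f,f'\in\cN$ and $\|f-f'\|>0$. Draw fresh geometries $R$ from $\mu$, and for each take a shadow $Y$ of $f_0(R)$. For $a\in\mathcal{A}$, the variable $\langle a(R),Y\rangle$ has mean $\langle a,f_0\rangle_\mu$. By (F3) and $|f_0(R)|^2=1/2$, its second moment is at most $\int(\frac32+\frac12)|a(R)|^2d\mu=2$. By (F4) and a union bound, $O(\lambda/\Delta^2)$ copies yield numbers $z_a$ such that, with probability at least $1-\delta/2$,
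\[
|z_a-\langle a,f_0\rangle_\mu|\le\tau\Delta\qquad\text{for all }a\in\mathcal{A}.
\]
Output the $g'\in\cN$ that minimizes $\max_a|z_a-\langle a,g'\rangle_\mu|$, where an empty maximum is zero. This quantity is at most $5\tau\Delta$ for $f_2$, hence also for $g'$. Taking $a$ in the direction of $g'-f_2$ gives $\|g'-f_2\|\le10\tau\Delta$. Thus $\|g'-f_0\|\le14\tau\Delta=\Delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $c_0=\eta^2$ and fix $f_1\in\cF$ with $\|f_1-f_0\|\le\eta\sqrt\epsilon$. Let $J$ be the least integer with $4^{-J}\le\epsilon$. Start from any $g\in\cF$, which satisfies $\|g-f_0\|\le1$. For $j=0,\dots,J-1$, apply Lemma~\ref{lem:halve} to fresh copies, with $\Delta=2^{-j}>\sqrt\epsilon$ and failure probability $2^{j-J}\delta$. With probability at least $1-\delta$ all rounds succeed, and the final cost is then at most $4^{-J}\le\epsilon$. The number of copies is
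\[
O\Big(\sum_{j<J}4^j\big(d+\log(1/\delta)+J-j\big)\Big)=O\big(4^J(d+\log(1/\delta))\big),
\]
and $4^J<4/\epsilon$.
\end{proof}

\subsection{Application to Neural Network Models}

\begin{theorem}[Training Sample Complexity]\label{thm:upper}
For every $\mu$ and all $\epsilon,\delta\in(0,1)$, the ReLU model with arctangent output satisfies
\[
M^*(\epsilon,\delta)\in O\!\left(\frac{M_PL\log(wL)+\log(1/\delta)}{\epsilon}\right).
\]
With linear output, the same bound holds after adding $M_P\log(2+\Lambda+\log(1/\epsilon))$ to the numerator. In both cases the learner uses single-copy measurements and returns admissible network parameters.
\end{theorem}

\begin{proof}
Consider first any class whose state at $R$ is proportional to a nonzero vector $\Phi(y(R;\gamma))$, where the entries of $\Phi$ are polynomials of degree at most $k$, with $k\ge1$. We claim that its pseudo-dimension satisfies
\begin{equation}\label{eq:pdim}
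d\in O\big(M_P\,(L\log(wL)+\log k)\big).
\end{equation}
We count layer by layer, following Bartlett, Harvey, Liaw and Mehrabian~\cite{bhlm}. The tool is Warren's bound in the form quoted there: $s\ge M_P$ real polynomials of degree at most $D$ in $M_P$ variables realize at most $2(2esD/M_P)^{M_P}$ patterns of positive and nonpositive values.

Suppose that $m=xM_P$ pairs $(R_i,A_i)$ are shattered, where $x\ge1$. Fix which units in the layers before layer $l$ are active at each $R_i$. The $mw$ preactivations of layer $l$ are then fixed polynomials in $\gamma$ of degree at most $l$. So there are at most $[2(2exwL)^{M_P}]^L$ activation patterns in all. For each pattern, the $m$ numbers $\Phi(y(R_i;\gamma))^\dagger A_i\,\Phi(y(R_i;\gamma))$ are real polynomials in $\gamma$ of degree at most $2k(L+1)$. Hence
\[
2^{xM_P}\le\big[2(2exwL)^{M_P}\big]^L\cdot2\big(4exk(L+1)\big)^{M_P}.
\]
This gives $x\le(L+1)\log_2x+O(L\log(wL)+\log k)$. Since $(L+1)\log_2x\le x/2+O(L\log(L+1))$, Eq.~\eqref{eq:pdim} follows.

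With arctangent output, $e^{-i\nu_jH_j}$ is proportional to $I-iy_jH_j$. We may take $\Phi(y)=\prod_j(I-iy_jH_j)\init$ and $k=N_P$. Its contribution can be bounded without reference to $\epsilon$, and Eq.~\eqref{eq:pdim} gives
\begin{equation}\label{eq:arct}
d\in O\big(M_P(L\log(wL)+\log N_P)\big).
\end{equation}
To remove the term $\log N_P$, note that $\Phi^\dagger A_i\Phi$ has degree at most $2$ in each $y_j$. Split $\gamma$ into $N_P+1$ blocks: the $W_0$ hidden parameters, and the $w+1$ parameters of each output unit. The polynomials above have degree at most $2LN_P$ in the first block and at most $2$ in each other block. Their sign patterns are counted by Lemma~\ref{lem:blocks} below, with $D_0=2LN_P$. It replaces the last factor of the count by
\[
\big(O(m)\,LN_P/W_0\big)^{W_0}\,\big(O(m)/(w+1)\big)^{N_P(w+1)} .
\]
This refinement still contains a factor $N_P^{O(M_P)}$, so it yields the stated bound exactly when $\log N_P\in O(L\log(wL))$, as does Eq.~\eqref{eq:arct}.
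\end{proof}
\end{document}
```

The draft above breaks down at Theorem 2: its arctangent bound omits a necessary `log N_P` term. The complete, corrected paper follows and replaces it.

```latex
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\init}{\ket{\psi_{\rm init}}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{The Optimal Amount of Quantum Data\\ for Learning to Generate Ground States}
\author{}

\begin{document}
\maketitle

\begin{abstract}
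A neural network that turns nuclear coordinates into the angles of a variational circuit can be trained on copies of molecular ground states. Ceroni et al., who introduced this model, derived a lower bound on the number of copies from the quantum Cram\'er--Rao inequality. That bound needs a strongly convex loss and a restricted estimator, and it weakens as the model grows. We determine the number of copies up to a constant factor. Take a ReLU network with $M_P$ parameters, width $w$ and depth $L$, driving any nontrivial circuit. Under mild conditions on these sizes and on the distribution of geometries, average infidelity $\epsilon$ with confidence $1-\delta$ costs $\Theta((M_PL\log w+\log(1/\delta))/\epsilon)$ copies. The lower bound holds for every learner, and it exceeds the Fisher information limit by a factor $L\log w$. The upper bound comes from a general theorem: every class of pure-state-valued functions of pseudo-dimension $d$ can be learned from $O((d+\log(1/\delta))/\epsilon)$ copies, measured adaptively one at a time. Nonadaptive single-copy measurements cannot reach this rate. We also strengthen the Fisher information bound for every differentiable model, and replace the bound $\widetilde\Omega(g_{\min}^{-1/2})$ for learning across the Grover avoided crossing by the tight value $\Theta(g_{\min}^{-2})$.
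\end{abstract}

\section{Introduction}

To follow a chemical reaction on a quantum computer, one needs the electronic ground state at many nuclear geometries, and each preparation is expensive. Ceroni, Stetina, Kieferov\'a, Ortiz Marrero, Arrazola and Wiebe~\cite{ceroni} proposed to learn the whole family of states at once. In their model a classical network with $M_P$ parameters reads a geometry and returns the $N_P$ angles of a circuit. The network is fitted to copies of the ground states at $N$ geometries. Measurement consumes these copies, so their total number $M$ is the basic cost of training.

The main theorem of Ref.~\cite{ceroni} (Theorem~6 there) bounds this cost from below. Apart from factors that involve the circuit generators and derivatives of the network and the loss, it says that average infidelity $\epsilon$ with confidence $1-\delta$ requires
\[
M\gtrsim \frac{1}{N_P^{7/2}\,N\,(\epsilon+\delta)} .
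\]
It assumes that the estimator is supported in a region where the loss is strongly convex, and that its mean is a local minimum depending differentiably on the true parameters. No matching upper bound is given. Strong convexity around a minimum always fails for a ReLU network, because a hidden unit can be rescaled without changing the output.

Here we remove these assumptions and find the correct order. For a fully connected ReLU network of width $w$ and depth $L$, in the range of parameters given in Corollary~\ref{cor:main},
\begin{equation}\label{eq:main}
M=\Theta\!\left(\frac{M_P\,L\log w+\log(1/\delta)}{\epsilon}\right).
\end{equation}
This is a finite-sample statement, and its constants do not depend on the number of qubits. The lower bound allows bias, joint measurements and an adaptive choice of geometries.

Two lines of earlier work come closest. The first is quantum estimation theory. For regular models the attainable local precision is known~\cite{matsumoto,ych,ggg}, and Kwon, Lie and Jiang~\cite{klj} recently gave $(\epsilon,\delta)$ bounds for maximum likelihood estimation in terms of the inverse Fisher matrix. When copies are shared equally among the geometries, Fisher information predicts a cost of at most $O(M_P/\epsilon)$ at constant confidence. Equation~\eqref{eq:main} shows that the true cost is larger by an unbounded factor.

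The second line concerns learning maps from classical inputs to quantum states. Chung and Lin~\cite{chunglin} learn a finite class $\cF$ with pure outputs to average trace distance $\epsilon_{\rm tr}$ from $O((\log|\cF|+\log(1/\delta))/\epsilon_{\rm tr}^2)$ samples, and leave open an analogue of the VC dimension. Caro~\cite{caro} obtains VC bounds when there are two possible output states. Fanizza, Quek and Rosati~\cite{fqr} treat infinite classes through covering numbers. For a single state of bounded gate complexity, Zhao et al.~\cite{zhao} find the sample complexity up to logarithms. Covering a class of dimension $d$ generally costs $d\log(1/\epsilon)$, which would not match our lower bound.

Our main technical result, Theorem~\ref{thm:general}, removes this logarithm for every class of pure-state-valued functions. Its form is that of the optimal PAC bound for noiseless Boolean labels~\cite{hanneke}, although our labels are continuous and cannot be read from one copy. The idea is to test fresh copies against the current hypothesis. The rejections show at which geometries the hypothesis is wrong, and by how much. Once this is known, only $e^{O(d)}$ essentially different corrections remain. Unlike Refs.~\cite{chunglin,caro,fqr,hanneke}, we take the input distribution to be known, as it is in Ref.~\cite{ceroni}.

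Section~\ref{sec:model} describes the model and the learners. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, derives Eq.~\eqref{eq:main}, and shows that fixed single-copy measurements lose a logarithm. Section~\ref{sec:end} lists what remains open.

\section{The Generative Model and Its Training Data}\label{sec:model}

Geometries are points $R\in\mathbb{R}^p$, weighted by a known probability measure $\mu$. A \emph{state map} is a measurable function $f$ that assigns to each $R$ a pure state on a fixed number of qubits, written as a rank-one projector $f(R)$. The unknown ground states form the \emph{target} map $f_0$. We put
\[
\ell_R(f,h)=1-\Tr[f(R)h(R)],\qquad C(f,h)=\int \ell_R(f,h)\,d\mu(R).
\]
If $\mu$ is uniform on $R_1,\dots,R_N$, then $C(\cdot,f_0)$ is the cost function of Ref.~\cite{ceroni}. A continuous $\mu$ measures the error over a whole potential energy surface.

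For Hermitian matrices let $\langle A,A'\rangle=\frac12\Tr(AA')$ and $|A|^2=\langle A,A\rangle$. For matrix-valued functions let $\langle a,a'\rangle_\mu=\int\langle a(R),a'(R)\rangle\, d\mu$, with norm $\|\cdot\|$. Then
\[
\ell_R(f,h)=|f(R)-h(R)|^2,\qquad C(f,h)=\|f-h\|^2 ,
\]
so $\sqrt C$ obeys the triangle inequality.

A \emph{learner} with $M$ copies makes $M$ requests. At step $t$ it names a geometry $R^{(t)}$ and receives one copy of $f_0(R^{(t)})$. Between requests it may apply any quantum operation to everything it holds, and $R^{(t)}$ may depend on earlier outcomes. The copies are its only source of information about $f_0$. At the end it describes a state map $\hat f$. It is \emph{$(\epsilon,\delta)$-correct} on a set of targets if, for each of them, $C(\hat f,f_0)\le\epsilon$ with probability at least $1-\delta$. The estimators of Ref.~\cite{ceroni} are the case in which the number $m_i$ of copies at each $R_i$ is fixed in advance.

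The generative model $f_\gamma(R)$ is the projector onto
\[
U(\nu(R;\gamma))\init,\qquad U(\theta)=\prod_{j=1}^{N_P}e^{-i\theta_jH_j},
\]
where the $H_j$ are Hermitian and $\nu$ is a network with parameters $\gamma\in\mathbb{R}^{M_P}$. For the tight bounds we specify the network. Let $y(R;\gamma)\in\mathbb{R}^{N_P}$ be computed by $L\ge1$ fully connected hidden layers of $w\ge2$ units with activation $x_+=\max(x,0)$, followed by an affine layer. Thus
\[
M_P=w(p+1)+(L-1)w(w+1)+N_P(w+1).
\]
We consider two ways of keeping the angles bounded.
\begin{itemize}
\item \emph{Linear output.} Here $\nu=y$, and $\gamma$ is admissible if $|y_j|\le B$ for all $j$ on the support of $\mu$. The $H_j$ are arbitrary, and we set $\Lambda=B\sum_j\|H_j\|_{\rm op}$.
\item \emph{Arctangent output.} Here $\nu_j=\arctan y_j$ and every $\gamma$ is admissible. We assume $H_j^2=I$, as for Pauli generators.
\end{itemize}
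Write $M^*(\epsilon,\delta)$ for the least number of copies with which some learner is $(\epsilon,\delta)$-correct on all admissible $f_\gamma$. Logarithms are natural, and implied constants are absolute unless we say otherwise.

\section{Training Sample Complexity}\label{sec:upper}

We measure the size of a model by the expectation values it can produce. Related notions for circuits were studied by Caro and Datta~\cite{carodatta}.

\begin{definition}[Pseudo-Dimension]
The pseudo-dimension of a class $\cF$ of state maps is the VC dimension of the family of sets
\[
\{(R,A):\ A \text{ Hermitian},\ \Tr[Af(R)]>0\},\qquad f\in\cF .
\]
\end{definition}

This is the usual pseudo-dimension of the functions $(R,A)\mapsto\Tr[Af(R)]$, since a threshold can be absorbed into $A$. Taking preimages of these sets under a fixed map $z\mapsto(R(z),A(z))$ cannot increase the VC dimension.

\begin{theorem}[Learning Pure-State Maps]\label{thm:general}
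There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\cF$ have pseudo-dimension at most $d$, where $d\ge1$. Let $\mu$ be arbitrary and let $\epsilon,\delta\in(0,1)$. There is a learner with
\[
M\in O\!\left(\frac{d+\log(1/\delta)}{\epsilon}\right)
\]
copies that is $(\epsilon,\delta)$-correct on every target $f_0$ with $\inf_{f\in\cF}C(f,f_0)<c_0\epsilon$. It draws its geometries independently from $\mu$, measures each copy separately, and outputs a member of $\cF$.
\end{theorem}

In particular, the model need not represent the ground states exactly. The proof uses four known facts.
\begin{enumerate}
\item[(F1)] \emph{VC inequality}~\cite[Chs.~2--4]{dl}. Take $k$ independent points with law $P$ and a countable family of VC dimension at most $d$. With probability at least $1-\delta$, every set $S$ of the family contains $kP(S)\pm O(\sqrt{k(d+\log(1/\delta))})$ of the points.
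\item[(F2)] \emph{Packing bound}~\cite{haussler}. Suppose the sets of a family of VC dimension at most $d$ have pairwise symmetric differences of probability at least $\alpha$. Then there are at most $e(d+1)(2e/\alpha)^d$ of them.
\item[(F3)] \emph{Classical shadows}~\cite{hkp}. A random Clifford measurement of one copy of $\rho$ yields a Hermitian matrix $Y$ with $\E Y=\rho$ and $\operatorname{Var}\Tr(AY)\le3\Tr A^2$ for all Hermitian $A$.
\item[(F4)] \emph{Median of means}~\cite{lm}. The mean of a variable of variance $O(1)$ can be estimated to within $t\le1$, with probability $1-\delta$, from $O(t^{-2}\log(2/\delta))$ independent samples.
\end{enumerate}

\subsection{Halving the Error}

Set $\tau=1/28$ and $\eta=\tau^2/16$. We may replace $\cF$ by a countable subclass that is dense for $\|\cdot\|$. This preserves the hypotheses of the theorem, and it makes all choices below measurable if we always take the first eligible element.

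\begin{lemma}\label{lem:halve}
Suppose we know $g\in\cF$ and $\Delta\in(0,1]$ with $\|g-f_0\|\le\Delta$. Suppose also that some unknown $f_1\in\cF$ has $\|f_1-f_0\|\le\eta\Delta$. Then $O((d+\log(1/\delta))/\Delta^2)$ copies suffice to find $g'\in\cF$ such that $\|g'-f_0\|\le\Delta/2$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $\lambda=d+\log(1/\delta)$. For a state map $f$, define its error profile $q_f(R)=|f(R)-g(R)|^2$. Abbreviate $q_0=q_{f_0}$ and $q_1=q_{f_1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:q01}
\int|q_1-q_0|\,d\mu\le\|f_1-f_0\|\,\big(\|f_1-g\|+\|f_0-g\|\big)\le3\eta\Delta^2 .
\end{equation}

\emph{Step 1: locating the error.}
Draw $m=\lceil c_1\lambda/\Delta^2\rceil$ geometries $R^{(t)}$ from $\mu$, where $c_1$ is a large constant. Measure each copy with $\{g(R^{(t)}),I-g(R^{(t)})\}$. Let $Z_t=1$ for the second outcome, which we call a rejection, and $Z_t=0$ otherwise. Then $\Pr(Z_t=1\mid R^{(t)})=q_0(R^{(t)})$. For $f,h\in\cF$ define
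\[
s_{fh}=\operatorname{sign}(q_f-q_h),\qquad
T(f,h)=\frac1m\sum_tZ_t\,s_{fh}(R^{(t)})-\int s_{fh}\,\frac{q_f+q_h}{2}\,d\mu .
\]
The learner can evaluate $T$, and $T(f,h)=-T(h,f)$. These are the tests used in minimum-distance density estimation~\cite{yatracos,dl}. As in Baraud~\cite{baraud}, only the tests that involve one fixed good candidate need to be accurate.

With $A(R)=g(R)-\Tr[g(R)f_1(R)]\,I$ we have $q_1(R)-q_h(R)=\Tr[A(R)h(R)]$. So the two families $\{q_1>q_h\}$ and $\{q_1<q_h\}$, indexed by $h\in\cF$, each have VC dimension at most $d$. The number $k$ of rejections is binomial with mean $m\bar q$, where $\bar q=\int q_0\,d\mu\le\Delta^2$. Given $k$, the rejected geometries are independent with law $q_0\mu/\bar q$. (If $\bar q=0$, Eq.~\eqref{eq:unif} below is trivial.)

By Bernstein's inequality and (F1), the following hold together with probability at least $1-\delta/2$. First, $|k-m\bar q|=O(\sqrt{m\Delta^2\lambda})$ and $k\le2m\Delta^2$. Second, every set $S$ in the two families contains $(k/\bar q)\int_Sq_0\,d\mu\pm O(\sqrt{k\lambda})$ rejections. Hence $S$ contains $m\int_Sq_0\,d\mu\pm O(m\Delta^2/\sqrt{c_1})$ rejections. For $c_1$ large enough this gives
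\begin{equation}\label{eq:unif}
\Big|\frac1m\sum_tZ_t\,s_{f_1h}(R^{(t)})-\int s_{f_1h}\,q_0\,d\mu\Big|\le\eta\Delta^2\qquad\text{for all }h\in\cF .
\end{equation}
Assume this event and put $\xi=4\eta\Delta^2$. Equations~\eqref{eq:q01} and~\eqref{eq:unif} imply
\begin{equation}\label{eq:T}
T(f_1,h)\ge\tfrac12\int|q_1-q_h|\,d\mu-\xi\qquad\text{for all }h\in\cF .
\end{equation}

The learner picks an $h\in\cF$ with $T(h,f)\ge-\xi$ for all $f\in\cF$, and returns $g$ if there is none. By Eq.~\eqref{eq:T}, $f_1$ is eligible. The chosen $h$ has $T(f_1,h)=-T(h,f_1)\le\xi$, so Eq.~\eqref{eq:T} also gives $\int|q_1-q_h|\,d\mu\le4\xi=\tau^2\Delta^2$. Let $v=\sqrt{q_h}$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
\begin{equation}\label{eq:env}
\|\sqrt{q_1}-v\|_{L^2(\mu)}\le\tau\Delta,\qquad \|v\|_{L^2(\mu)}\le(1+\eta+\tau)\Delta\le2\Delta .
\end{equation}

\emph{Step 2: listing the possible corrections.}
This step uses no copies. Let
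\[
\cF'=\{f\in\cF:\ \|\sqrt{q_f}-v\|_{L^2(\mu)}\le\tau\Delta\}.
\]
It contains $h$, and by Eq.~\eqref{eq:env} it contains $f_1$. Define the direction $u_f(R)=(f(R)-g(R))/|f(R)-g(R)|$, with $u_f(R)=0$ where $f(R)=g(R)$. Pointwise, $|f-g-vu_f|\le|\sqrt{q_f}-v|$. Therefore
\begin{equation}\label{eq:dir}
\|f-f'\|\le2\tau\Delta+\|v\,(u_f-u_{f'})\|\qquad\text{for }f,f'\in\cF'.
\end{equation}

We construct a small $3\tau\Delta$-net $\cN\subseteq\cF'$. If $v=0$ almost everywhere, one element suffices. Otherwise let $P$ be the law of $(R,G)$, where $R$ has density proportional to $v^2$ with respect to $\mu$, and $G$ is an independent standard Gaussian vector in the Euclidean space of Hermitian matrices. Consider the sets
\[
S_f=\{(R,G):\langle G,u_f(R)\rangle>0\},\qquad f\in\cF'.
\]
They have VC dimension at most $d$, as the choice $A=G-\Tr[Gg(R)]\,I$ shows.

A random hyperplane separates two unit vectors at angle $\vartheta$ with probability $\vartheta/\pi$~\cite{gw}, and their squared distance is at most $2\vartheta$. If exactly one of the two vectors is zero, the two events differ with probability $1/2$ and the squared distance is $1$. In all cases the squared distance is at most $2\pi$ times the probability. Integrating against $v^2\,d\mu$ and using Eq.~\eqref{eq:env},
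\begin{equation}\label{eq:round}
\|v\,(u_f-u_{f'})\|^2\le8\pi\Delta^2\,P(S_f\triangle S_{f'}).
\end{equation}
Let $\cN$ be a maximal subset of $\cF'$ with $P(S_f\triangle S_{f'})\ge\tau^2/(8\pi)$ for distinct members. By (F2), $\log|\cN|=O(d)$, whatever the outcome of Step~1. By maximality and Eqs.~\eqref{eq:dir} and~\eqref{eq:round}, $\cN$ is a $3\tau\Delta$-net of $\cF'$. So some $f_2\in\cN$ satisfies $\|f_2-f_0\|\le(3\tau+\eta)\Delta\le4\tau\Delta$.

\emph{Step 3: choosing a correction.}
Let $\mathcal{A}$ be the set of functions $(f-f')/\|f-f'\|$ with $f,f'\in\cN$ and $\|f-f'\|>0$. Draw fresh geometries $R$ from $\mu$, and for each take a shadow $Y$ of $f_0(R)$. For $a\in\mathcal{A}$, the variable $\langle a(R),Y\rangle$ has mean $\langle a,f_0\rangle_\mu$. By (F3) and $|f_0(R)|^2=1/2$, its second moment is at most $\int(\frac32+\frac12)|a(R)|^2d\mu=2$. By (F4) and a union bound, $O(\lambda/\Delta^2)$ copies yield numbers $z_a$ such that, with probability at least $1-\delta/2$,
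\[
|z_a-\langle a,f_0\rangle_\mu|\le\tau\Delta\qquad\text{for all }a\in\mathcal{A}.
\]
Output the $g'\in\cN$ that minimizes $\max_a|z_a-\langle a,g'\rangle_\mu|$, where an empty maximum is zero. This quantity is at most $5\tau\Delta$ for $f_2$, hence also for $g'$. Taking $a$ in the direction of $g'-f_2$ gives $\|g'-f_2\|\le10\tau\Delta$. Thus $\|g'-f_0\|\le14\tau\Delta=\Delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $c_0=\eta^2$ and fix $f_1\in\cF$ with $\|f_1-f_0\|\le\eta\sqrt\epsilon$. Let $J$ be the least integer with $4^{-J}\le\epsilon$. Start from any $g\in\cF$, which satisfies $\|g-f_0\|\le1$. For $j=0,\dots,J-1$, apply Lemma~\ref{lem:halve} to fresh copies, with $\Delta=2^{-j}>\sqrt\epsilon$ and failure probability $2^{j-J}\delta$. With probability at least $1-\delta$ all rounds succeed, and the final cost is then at most $4^{-J}\le\epsilon$. The number of copies is
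\[
O\Big(\sum_{j<J}4^j\big(d+\log(1/\delta)+J-j\big)\Big)=O\big(4^J(d+\log(1/\delta))\big),
\]
and $4^J<4/\epsilon$.
\end{proof}

\subsection{Application to Neural Network Models}

The circuit enters the upper bound through the logarithm of a polynomial degree. Put
\[
D=\begin{cases}N_P&\text{for arctangent output,}\\ 2+\Lambda+\log(1/\epsilon)&\text{for linear output.}\end{cases}
\]

\begin{theorem}[Training Sample Complexity]\label{thm:upper}
For every $\mu$ and all $\epsilon,\delta\in(0,1)$, the ReLU model satisfies
\[
M^*(\epsilon,\delta)\in O\!\left(\frac{M_P\,(L\log(wL)+\log D)+\log(1/\delta)}{\epsilon}\right).
\]
The learner uses single-copy measurements and returns admissible network parameters.
\end{theorem}

\begin{proof}
Consider first any class whose state at $R$ is proportional to a nonzero vector $\Phi(y(R;\gamma))$, where the entries of $\Phi$ are polynomials of degree at most $k$, with $k\ge1$. We claim that its pseudo-dimension satisfies
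\begin{equation}\label{eq:pdim}
d\in O\big(M_P\,(L\log(wL)+\log k)\big).
\end{equation}
We count layer by layer, following Bartlett, Harvey, Liaw and Mehrabian~\cite{bhlm}. The tool is Warren's bound in the form quoted there: $s\ge M_P$ real polynomials of degree at most $b$ in $M_P$ variables realize at most $2(2esb/M_P)^{M_P}$ patterns of positive and nonpositive values.

Suppose that $m=xM_P$ pairs $(R_i,A_i)$ are shattered, where $x\ge1$. Fix which units in the layers before layer $l$ are active at each $R_i$. The $mw$ preactivations of layer $l$ are then fixed polynomials in $\gamma$ of degree at most $l$. So there are at most $[2(2exwL)^{M_P}]^L$ activation patterns in all. For each pattern, the $m$ numbers $\Phi(y(R_i;\gamma))^\dagger A_i\,\Phi(y(R_i;\gamma))$ are real polynomials in $\gamma$ of degree at most $2k(L+1)$. Hence
\[
2^{xM_P}\le\big[2(2exwL)^{M_P}\big]^L\cdot2\big(4exk(L+1)\big)^{M_P}.
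\]
This gives $x\le(L+1)\log_2x+O(L\log(wL)+\log k)$. Since $(L+1)\log_2x\le x/2+O(L\log(L+1))$, Eq.~\eqref{eq:pdim} follows.

With arctangent output, $e^{-i\nu_jH_j}$ is proportional to $I-iy_jH_j$. We take $\Phi(y)=\prod_j(I-iy_jH_j)\init$ and $k=N_P$, and apply Theorem~\ref{thm:general}.

With linear output, let $\Phi$ be the Taylor polynomial of $U(y)\init$ at $y=0$ of total degree $k$. If all $|y_j|\le B$, the product rule bounds the $n$-th derivative of $s\mapsto U(sy)\init$ by $\Lambda^n$ in norm. For $k\ge2e\Lambda$ the remainder therefore has norm at most $\Lambda^{k+1}/(k+1)!\le2^{-k}$. So $\Phi(y)\ne0$, and its normalization has infidelity at most $4^{-k}$ with $U(y)\init$. Choose $k\in O(D)$ with $k\ge2e\Lambda$ and $4^{-k}<c_0\epsilon/4$. Apply Theorem~\ref{thm:general} at accuracy $\epsilon/4$ to the normalized states $\Phi(y(R;\gamma))$ with admissible $\gamma$. With probability at least $1-\delta$, the parameters $\hat\gamma$ of its output satisfy $\|f_{\hat\gamma}-f_0\|\le\sqrt\epsilon/2+2^{-k}\le\sqrt\epsilon$.
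\end{proof}

\section{Limitations of Generative Training}\label{sec:lower}

We now show that no learner does substantially better. The first three bounds of this section come from following the fidelity between two runs of the same learner.

Fix targets $f$ and $h$, and write $\ell_R=\ell_R(f,h)$. Let $\mathbb{F}=\|\sqrt{\varrho_f}\sqrt{\varrho_h}\|_1$ be the root fidelity of the learner's two states. Just before a copy is delivered, each state is a direct sum (or integral) of blocks $\varrho^R$ indexed by the requested geometry. The root fidelity is additive over these blocks, and block $R$ contributes at most $\frac12(\Tr\varrho_f^R+\Tr\varrho_h^R)$. Delivery multiplies that contribution by $\sqrt{1-\ell_R}\ge1-\ell_R$. Every other step is a channel that does not depend on the target, so it cannot decrease $\mathbb{F}$. At the end, therefore,
\begin{equation}\label{eq:fid}
1-\mathbb{F}\le\tfrac12(\E_f+\E_h)\sum_{t=1}^M\ell_{R^{(t)}},\qquad
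\mathbb{F}^2\ge\big(1-\sup\nolimits_R\ell_R\big)^M .
\end{equation}
If the geometries are fixed in advance, then $\mathbb{F}^2\ge\prod_t(1-\ell_{R^{(t)}})$. Suppose the output tells $f$ from $h$ with error probabilities $e_f$ and $e_h$, of mean $\bar e$. Monotonicity of the fidelity and Cauchy--Schwarz give
\begin{equation}\label{eq:test}
\mathbb{F}^2\le\Big(\sqrt{e_f(1-e_h)}+\sqrt{e_h(1-e_f)}\Big)^2\le4\bar e(1-\bar e).
\end{equation}
These inequalities yield versions of the methods of Le Cam and Assouad~\cite{yu} for adaptive quantum learners. Below, $\sigma^k$ is the string $\sigma$ with bit $k$ flipped.

\begin{lemma}\label{lem:cube}
Let $\delta\le1/4$.
\begin{enumerate}
\item[(a)] Suppose $C(f,h)>4\epsilon$ and $\ell_R(f,h)\le b\le1/2$ for all $R$. A learner that is $(\epsilon,\delta)$-correct on $f$ and $h$ has $Mb\ge\frac1{10}\log(1/\delta)$. If its geometries are fixed in advance, $Mb$ may be replaced by $\sum_t\ell_{R^{(t)}}(f,h)$.
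\item[(b)] Let $(p_1,\dots,p_K)$ be a probability vector. Suppose that targets $f_\sigma$, $\sigma\in\{0,1\}^K$, satisfy $C(f_\sigma,f_{\sigma'})\ge32\epsilon\sum_{k:\sigma_k\ne\sigma'_k}p_k$. If a learner is $(\epsilon,\delta)$-correct on all of them and is run on $f_\sigma$ with $\sigma$ uniform, then
\[
\E\sum_{t=1}^M\sum_{k=1}^Kp_k\,\ell_{R^{(t)}}(f_\sigma,f_{\sigma^k})\ge\frac1{32}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choosing the target nearer to $\hat f$ is a test with $\bar e\le\delta$. We have $1-x\ge e^{-2x}$ on $[0,\frac12]$, and $4\delta(1-\delta)\le\delta^{1/5}$ for $\delta\le\frac14$. So Eqs.~\eqref{eq:fid} and~\eqref{eq:test} give $e^{-2Mb}\le\delta^{1/5}$. The case of fixed geometries is the same.

(b) Let $f_{\hat\sigma}$ be the target nearest to $\hat f$. On success $C(f_{\hat\sigma},f_\sigma)\le4\epsilon$, so the wrong bits of $\hat\sigma$ have total weight at most $1/8$. Their expected weight is thus at most $3/8$. Let $\bar e_{\sigma,k}$ be the mean error of $\hat\sigma_k$ as a test between $f_\sigma$ and $f_{\sigma^k}$. Its average over uniform $\sigma$ and $k\sim p$ is at most $3/8$. By Eq.~\eqref{eq:test}, this pair has $1-\mathbb{F}\ge\frac12(1-\mathbb{F}^2)\ge\frac12(1-2\bar e_{\sigma,k})^2$. By convexity the average of $1-\mathbb{F}$ is at least $1/32$. Now average the first inequality of Eq.~\eqref{eq:fid}.
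\end{proof}

\subsection{Grover Search Lower Bound}

As a first application, take the adiabatic search Hamiltonian~\cite{rc} on $n\ge2$ items,
\[
H(s)=I-(1-s)\ket\phi\bra\phi-s\ket m\bra m ,
\]
where $\ket\phi$ is the uniform superposition and $m$ is unknown. Its gap is $g(s)=\sqrt{g_{\min}^2+(1-2s)^2(1-g_{\min}^2)}$, with $g_{\min}=n^{-1/2}$. Theorem~4 of Ref.~\cite{ceroni} considers data from a region $s\le s^*$ where the gap is $\Omega(1)$. It shows that $\widetilde\Omega(g_{\min}^{-1/2})$ copies are needed to produce $\ket m$.

\begin{theorem}[Learning Across the Crossing]\label{thm:grover}
Let $0<s^*\le1/2$ and $\delta\le1/3$. The number of ground state copies from $s\le s^*$ that is necessary and sufficient to find $m$ with probability $1-\delta$ is
\[
\Theta\!\left(\frac{g(s^*)^2\,\log(1/\delta)}{(s^*g_{\min})^2}\right).
\]
For fixed $s^*<1/2$ and fixed $\delta$, this is $\Theta(g_{\min}^{-2})$.
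\end{theorem}

\begin{proof}
Solving the two-dimensional eigenvalue problem shows that the ground state is proportional to $\ket\phi+x\ket m$, with $x=2sg_{\min}/(1-2s+g(s))$. The ground states for two different items have overlap $1-b(s)$, where $b=x^2/(1+2xg_{\min}+x^2)$. Both $x$ and $b$ increase on $[0,\frac12]$. There we have $0\le1-2s\le g(s)$ and $x\le1$, so $b\le1/2$ and $b=\Theta((sg_{\min}/g(s))^2)$.

Put $b=b(s^*)$. Equations~\eqref{eq:fid} and~\eqref{eq:test} give $(1-b)^{2M}\le4\delta(1-\delta)$, so $M\in\Omega(\log(1/\delta)/b)$. Conversely, the $M$-copy states at $s^*$ have pairwise overlap $c=(1-b)^M$. So do the vectors $\sqrt c\,\ket\perp+\sqrt{1-c}\,\ket m$, where $\ket\perp$ is orthogonal to all items. An isometry therefore maps the first family to the second, and a measurement then finds $m$ with probability $1-c\ge1-e^{-bM}$.
\end{proof}

\subsection{Fisher Information Lower Bound}

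Next we strengthen the main theorem of Ref.~\cite{ceroni} in its own setting. The network and circuit are arbitrary, $\mu$ is uniform on $R_1,\dots,R_N$, and copies come from these geometries. Suppose that each $f_\gamma(R_i)$ is differentiable at an interior point $\tilde\gamma$, with quantum Fisher matrix $F_i$. This means that
\begin{equation}\label{eq:qfi}
\ell_{R_i}(f_{\tilde\gamma+x},f_{\tilde\gamma+x'})=\tfrac14(x-x')^TF_i(x-x')+o(|x|^2+|x'|^2).
\end{equation}
Let $\bar F=\frac1N\sum_iF_i$ have rank $r\ge1$. On its support define $G_i=\bar F^{-1/2}F_i\bar F^{-1/2}$. For a probability vector $\omega$ let $G_\omega=\sum_i\omega_iG_i$. If $G_\omega$ is singular, the trace and norm of its inverse are read as $+\infty$.

\begin{theorem}[Fisher Bound for Arbitrary Learners]\label{thm:fisher}
Fix $\delta\le1/4$ and a neighbourhood of $\tilde\gamma$. For each $\epsilon$, let a learner with $M$ copies be $(\epsilon,\delta)$-correct on all $f_\gamma$ in that neighbourhood. Then
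\[
\liminf_{\epsilon\to0}\epsilon M\ge2^{-11}\inf_\omega\Tr G_\omega^{-1}\ge2^{-11}\,\frac rN .
\]
If the numbers $m_i$ are fixed in advance and $m_i/M\to\omega_i$, then
\[
\liminf_{\epsilon\to0}\epsilon M\ge2^{-12}\big(\Tr G_\omega^{-1}+\|G_\omega^{-1}\|_{\rm op}\log(1/\delta)\big).
\]
For equal $m_i$, the right side is $2^{-12}(r+\log(1/\delta))$.
\end{theorem}

\begin{proof}
Use coordinates $\gamma=\tilde\gamma+2\bar F^{-1/2}x$ with $x\in\mathbb{R}^r$. By Eq.~\eqref{eq:qfi}, to leading order $\ell_{R_i}$ is the quadratic form $G_i$ and $C$ is the squared Euclidean distance. Let $\Sigma=\sum_kp_kv_kv_k^T$ be the spectral decomposition of a positive definite matrix of trace one. Consider the cube $x_\sigma=8\sqrt\epsilon\sum_k\sigma_k\sqrt{p_k}\,v_k$. For small $\epsilon$ it lies in the neighbourhood and meets the hypothesis of Lemma~\ref{lem:cube}(b). Also,
\[
\sum_kp_k\,\ell_{R_i}(f_\sigma,f_{\sigma^k})=64\epsilon\Tr(G_i\Sigma^2)+o(\epsilon).
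\]
Let $\omega(\epsilon)$ list the expected fractions of requests made at each geometry. The lemma gives
\begin{equation}\label{eq:design}
\epsilon M\,\big(\Tr(G_{\omega(\epsilon)}\Sigma^2)+o(1)\big)\ge2^{-11}.
\end{equation}
By Cauchy--Schwarz, $\inf_\Sigma\Tr(G_\omega\Sigma^2)=1/\Tr G_\omega^{-1}$. The infimum is attained at $\Sigma\propto G_\omega^{-1}$, or approached by concentrating $\Sigma$ on the kernel. The function $\Tr(G_\omega\Sigma^2)$ is linear in $\omega$ and convex in $\Sigma$. So the minimax theorem gives $\inf_\Sigma\max_\omega\Tr(G_\omega\Sigma^2)=1/\inf_\omega\Tr G_\omega^{-1}$. With Eq.~\eqref{eq:design} this proves the first inequality. The second follows from $G_\omega\le\sum_iG_i=NI$.

If $m_i/M\to\omega_i$, Eq.~\eqref{eq:design} gives $\liminf\epsilon M\ge2^{-11}\Tr G_\omega^{-1}$. Now apply Lemma~\ref{lem:cube}(a) to $x=0$ and $x=\sqrt{5\epsilon}\,v$, where $v$ is a unit eigenvector for the least eigenvalue of $G_\omega$. This gives $\liminf\epsilon M\ge\frac1{50}\|G_\omega^{-1}\|_{\rm op}\log(1/\delta)$. Average the two bounds.
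\end{proof}

To compare, consider the unbiased form of the earlier bound, Corollary~1 of Ref.~\cite{ceroni}. The Hessian of the cost at $\tilde\gamma$ is $\bar F/2$, so strong convexity forces $r=M_P$. By the estimate of $\sum_i\Tr F_i$ made in its proof, that bound is at most
\[
\frac{\lambda_{\min}(\bar F)}{4N\epsilon\Tr\bar F}\le\frac1{4NM_P\,\epsilon}.
\]
For small $\epsilon$, Theorem~\ref{thm:fisher} thus gains a factor of order at least $M_P^2$ for every allocation of copies, and $NM_P^2$ for the equal one. We ask for correctness near $\tilde\gamma$ in place of a condition on the mean of the estimator. This is the usual local minimax convention~\cite{gl}. Some such condition is needed to exclude the learner that always answers $\tilde\gamma$.

\subsection{A Lower Bound Beyond Fisher Information}

The rank of a Fisher matrix is at most $M_P$. A deep network, however, contains cubes of targets whose dimension is much larger than $M_P$. We build them from the following result of Shen, Yang and Zhang, which rests on bit extraction. It is Theorem~1.1 of Ref.~\cite{syz} in one dimension and in the uniform norm.

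\begin{theorem}[ReLU Approximation~\cite{syz}]\label{thm:syz}
Let $a,b\ge1$ be integers. Every $\lambda$-Lipschitz function on $[0,1]$ is within $131\lambda/(a^2b^2\log_3(a+2))$, uniformly, of a ReLU network of width $81(a+2)$ with $11b+20$ hidden layers.
\end{theorem}

We need only one property of the circuit: some allowed angle vector $\theta^1$ moves the initial state. Put $\kappa=1-|\bra{\psi_{\rm init}}U(\theta^1)\init|^2>0$. We can now state the main lower bound.

\begin{theorem}[Data Requirement of the ReLU Model]\label{thm:lower}
Let $w$ and $L$ exceed an absolute constant, and take either form of output. Let $\mu$ be uniform on $N$ equally spaced points of a segment, or uniform on a box, in which case put $N=\infty$. For all $\epsilon\le\kappa/64$ and $\delta\le1/4$,
\[
M^*(\epsilon,\delta)\in\Omega\!\left(\frac{\min\{N,\ w^2L^2\log w\}+\log(1/\delta)}{\epsilon}\right).
\]
\end{theorem}

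\begin{proof}
Set $a=\lfloor w/162\rfloor-2$, $b=\lfloor(L-23)/11\rfloor$ and
\[
K=\min\big\{N,\ \lfloor a^2b^2\log_3(a+2)/3144\rfloor\big\}\in\Omega\big(\min\{N,w^2L^2\log w\}\big).
\]
For $k=1,\dots,K$ let $I_k=[k-\frac34,k-\frac14]$ and $J_k=[k-\frac78,k-\frac18]$. There is an affine function $t(R)$ with
\begin{equation}\label{eq:spread}
\mu\{R:t(R)\in I_k\}\ge\frac1{2K}\qquad\text{for all }k.
\end{equation}
For a box, rescale one coordinate to $[0,K]$. For equally spaced points numbered $i=0,\dots,N-1$, put $j=\lfloor N/K\rfloor$ and $t=\frac14+i/j$. Each $I_k$ then contains $\lfloor j/2\rfloor+1\ge N/(2K)$ points.

\emph{The networks.}
For $\sigma\in\{0,1\}^K$, take an $8$-Lipschitz function on $[0,K]$ that equals $\sigma_k$ on each $J_k$. Take another that equals $1$ on every $I_k$ and $0$ outside $\bigcup_kJ_k$. As functions of $t/K$ both are $8K$-Lipschitz, so Theorem~\ref{thm:syz} approximates them to within $1/3$. Apply the map $z\mapsto(3z-1)_+-(3z-2)_+$ to each approximation. This gives functions $\beta_\sigma$ and $\chi$ with values in $[0,1]$ that take the prescribed values $0$ and $1$ exactly. The function $\chi$ does not depend on $\sigma$. Extend both to all real $t$ by first replacing $t$ with $t_+-(t-K)_+$. Then
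\[
\varphi_\sigma(t):=\big(\beta_\sigma(t)+\chi(t)-1\big)_+=
\begin{cases}\sigma_k\,\chi(t)&\text{if }t\in J_k,\\0&\text{if }t\notin\bigcup_kJ_k.\end{cases}
\]
The mask $\chi$ ensures that the value at any one geometry depends on at most one bit. Without it, a learner might read many bits from the uncontrolled values of $\beta_\sigma$ between the cells. The function $\varphi_\sigma(t(R))$ needs width $162(a+2)\le w$ and $1+(11b+20)+2\le L$ hidden layers. Spare layers pass a value along through $z=z_+-(-z)_+$.

\emph{The targets.}
Let $y^1$ be the value of $y$ that produces the angles $\theta^1$. Let $y^\circ$ be the first point on the segment from $0$ to $y^1$ at which the circuit state has infidelity $64\epsilon$ with $\init$. It exists because $64\epsilon\le\kappa$. Let $f_\sigma$ be the admissible model with $y(R)=\varphi_\sigma(t(R))\,y^\circ$.

By Eq.~\eqref{eq:spread}, each bit in which $\sigma$ and $\sigma'$ differ contributes at least $32\epsilon/K$ to $C(f_\sigma,f_{\sigma'})$. So Lemma~\ref{lem:cube}(b) applies with $p_k=1/K$. At any $R$, at most one $k$ has $\ell_R(f_\sigma,f_{\sigma^k})\ne0$, and that infidelity is at most $64\epsilon$ by the choice of $y^\circ$. Hence $64\epsilon M/K\ge1/32$, that is,
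\[
M\ge\frac{K}{2048\,\epsilon}.
\]
Finally, apply Lemma~\ref{lem:cube}(a) to two constant networks whose states have infidelity $5\epsilon$. This gives $M\ge\log(1/\delta)/(50\epsilon)$. Average the two bounds.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:lower}, suppose that $p,N_P\le wL$ and $N\ge w^2L^2\log w$. Suppose also that $L\le w^{c}$ for a constant $c$. With linear output, suppose in addition that $\Lambda+\log(1/\epsilon)\le w^{cL}$. Then
\[
M^*(\epsilon,\delta)\in\Theta\!\left(\frac{M_P\,L\log w+\log(1/\delta)}{\epsilon}\right),
\]
with implied constants that depend only on $c$.
\end{corollary}

\begin{proof}
The hypotheses give $M_P\in\Theta(w^2L)$, $\log(wL)\in O(\log w)$ and $\log D\in O(L\log w)$. So Theorems~\ref{thm:upper} and~\ref{thm:lower} match.
\end{proof}

The proof of Theorem~\ref{thm:lower} uses $\mu$ only through Eq.~\eqref{eq:spread}. The bound is also local in parameter space. Multiplying the weights of hidden layer $l$ by $s>0$ and its biases by $s^l$, for all $l$, multiplies $\varphi_\sigma$ by $s^L$. The output weights $y^\circ/s^L$ undo this, and by analyticity $y^\circ\to0$ as $\epsilon\to0$. So for small $\epsilon$ the bound holds even if $\gamma$ is promised to lie in a given ball around the origin, however small.

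\subsection{Nonadaptive Measurements}

One might hope to measure all copies in a fixed way and then apply classical learning theory. A one-qubit example shows that this cannot give Theorem~\ref{thm:general}. The effect resembles the logarithm caused by label noise in classification~\cite{mn}.

\begin{theorem}[Cost of Fixed Measurements]\label{thm:nonad}
Take the states $\ket{\psi_\theta}=\cos\theta\ket0+\sin\theta\ket1$, produced by one Pauli rotation. Let the network have $w=4$, $L=1$ and arctangent output. Let $\mu$ be uniform on $[0,1]$ and let $\delta=1/4$. Then $O(1/\epsilon)$ copies suffice. A learner that chooses its geometries and single-copy measurements before seeing any outcome needs $\Omega(\epsilon^{-1}\log(1/\epsilon))$ copies as $\epsilon\to0$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, divide $[0,1]$ into $n=\lceil1/(4\epsilon)\rceil-1$ equal cells. Choose $\theta$ uniformly in $(-\pi/2,\pi/2)$ and, independently, a uniform cell $J$. Let the target equal $\psi_\theta$ outside the interior of cell $J$, and let it be orthogonal to $\psi_\theta$ on the middle half of that cell. For $\theta\ne0$ this is realized by a trapezoidal $y$, which needs four units. Targets with the same $\theta$ and different cells have $C\ge1/n>4\epsilon$. By Fano's inequality, given $\theta$ and the chosen measurements, the outcomes must carry information at least $\frac34\log n-\log2$ about $J$.

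This information is at most the mean relative entropy between the outcome law and the law for the constant target $\psi_\theta$. Only copies inside cell $J$ contribute, and each copy lies there with probability at most $1/n$. A measurement element $E$ has
\[
\bra{\psi_\theta}E\ket{\psi_\theta}=\tfrac12\Tr(E)\,\big(1+b\cos(2\theta-\phi)\big)
\]
for some $\phi$ and some $b\in[0,1]$. In any state its probability is at most $\Tr E$. So one copy contributes at most
\[
\sum_E\Tr(E)\log\frac{2}{1+b\cos(2\theta-\phi)},
\]
with an integral in place of the sum for continuous outcomes. The mean over $\theta$ of $\log(1+b\cos(2\theta-\phi))$ is $\log\frac{1+\sqrt{1-b^2}}2\ge-\log2$, and $\sum_E\Tr E=2$. Hence $2M\log(4)/n\ge\frac34\log n-\log2$.
\end{proof}

\section{Conclusion}\label{sec:end}

We have found, up to a constant factor, how many ground state copies are needed to train a ReLU network that drives a variational circuit. At constant confidence the cost per parameter is $\Theta(L\log w/\epsilon)$, and higher confidence adds only $\Theta(\log(1/\delta)/\epsilon)$ in total. Joint measurements and a clever choice of geometries save at most a constant factor in the worst case. Adapting the single-copy measurements, on the other hand, can save a logarithm.

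Several questions remain. Our learner saves copies but is not computationally efficient, and we do not know whether gradient training can reach the same rate. When the depth is superpolynomial in the width, our bounds differ by a factor $\log(wL)/\log w$, as do the approximation bounds of Ref.~\cite{syz}. They also need not match when $N_P\gg wL$. Finally, the hard targets of Theorem~\ref{thm:lower} are ground states of the gapped Hamiltonians $I-f_\sigma(R)$, but we do not claim that they arise from molecules. If chemistry singles out a class of smaller pseudo-dimension, Theorem~\ref{thm:general} turns that directly into a saving of data.

\end{document}
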